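\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\renewcommand{\theproperty}{\Alph{property}}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Post Reinforcement Learning Inference\\ under Arbitrarily Decaying Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

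\begin{document}
\maketitle

\begin{abstract}
We study inference on policy values and dynamic treatment effects from $n$ episodes of length $L$ collected by a reinforcement learning (RL) algorithm. When exploration in episode $i$ decays like $i^{-\alpha}$, Syrgkanis and Zhan give a Gaussian approximation for $\alpha<1/(L+1)$, with an error bound of at best $n^{-1/12}$. It requires homoscedasticity and estimates of conditional moments. We construct new weights for their moment estimator that need neither and cover every $\alpha<1$. The error over convex sets is $O(n^{-(1-\alpha)^L/2}\log n)$. The confidence interval for the policy value has length of order $n^{-(1-\alpha)^L/2}$, which we show is minimax optimal. For finite treatment sets, $(1-\alpha)^L$ improves to $1-\alpha$ at every horizon. For a general nonincreasing exploration schedule, the optimal rate is given by the $L$-fold iterate of cumulative exploration, and uniformly valid intervals can shrink to zero if and only if total exploration is infinite.
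\end{abstract}

\section{Introduction}

Digital platforms and clinical studies often treat each unit several times and revise their treatment rules as outcomes arrive. The logs are later used to ask what another policy would have achieved, and how much each stage contributed. A learning algorithm randomizes less as it gains experience, so it matters how little randomization suffices to answer these questions with confidence intervals.

Most of the literature concerns one treatment per unit. One approach reweights observations to stabilize their variance \cite{hadad,bibaut,zjm}. Another builds decorrelating weights recursively in linear models \cite{deshpande,khamaru,ying}. Recent work obtains normal limits from convergence of the policy \cite{guo}, from stability in the direction of the target \cite{shen}, or from conditional variances that converge or can be estimated \cite{leiner}. With several stages, \cite{zvdl,gk} study inference for particular adaptive designs and learning procedures.

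The closest work is that of Syrgkanis and Zhan \cite{sz}, henceforth SZ. They treat general episodic RL agents under a structural nested mean model, using an adaptively weighted generalized method of moments (AW-GMM). For exploration of order $i^{-\alpha}$, their main theorem (Theorem 2, applied through their Corollary 4) bounds the Gaussian approximation error over convex sets by
\begin{equation}\label{eq:sz}
O\Big(n^{-\min\{\frac{1-\alpha}{12},\,\frac{1-(L+1)\alpha}{2},\,\frac{\gamma_F}{5},\,\frac{\gamma_V}{5}\}}\Big),\qquad \alpha<\frac1{L+1}.
\end{equation}
Here $\gamma_F$ and $\gamma_V$ are assumed rates for estimating two conditional second moments, and the residuals must be homoscedastic in the current treatment. The condition on $\alpha$ excludes the schedule $i^{-1/2}$ at every horizon. We know of no later work that relaxes it in this model.

Two difficulties stand in the way. First, errors travel backward through the stages. Let $\Lambda(m)$ be the total exploration in the first $m$ episodes. Heuristically, if the later stages are estimated with error $\delta$, then estimating the current stage from these episodes gives error $\Lambda(m)^{-1/2}(1+\sqrt m\,\delta)$. Taking $m=n$ loses a factor $n^{\alpha/2}$ per stage. The better choice is $m\approx\delta^{-2}$, so early stages should be estimated from early episodes.

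Second, both the Jacobian and the variance of the weighted moments are random, and they can depend on the noise. SZ stabilize the variance. We show that this is not enough for inference on a single coordinate, and we control both quantities by feedback from their observed values.

\subsection{Our Contributions}

Our first and main contribution is a Gaussian approximation for an AW-GMM estimator with new weights (Theorem~\ref{thm:main}). The table compares the two results for exploration $i^{-\alpha}$.

\begin{center}\small
\begin{tabular}{lccc}
\hline
 & SZ & This paper & Finite treatment sets\\
\hline
Range of $\alpha$ & $[0,\frac1{L+1})$ & $[0,1)$ & $[0,1)$\\
Error for policy value & $n^{-(1-(L+1)\alpha)/2}$ & $n^{-(1-\alpha)^L/2}$ & $n^{-(1-\alpha)/2}$\\
Approximation error & \eqref{eq:sz} & $n^{-(1-\alpha)^L/2}\log n$ & $n^{-(1-\alpha)/2}\log n$\\
Homoscedasticity & required & not required & not required\\
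Nuisance rates & required & not required & not required\\
\hline
\end{tabular}
\end{center}

On the range covered by SZ we have $(1-\alpha)^L/2>1/(2e)>1/6$, so the exponent in \eqref{eq:sz} is more than doubled there.

Second, we prove matching lower bounds for estimation error and interval length (Theorem~\ref{thm:lower}). For every nonincreasing schedule, the minimax rate for the policy value is $(\Lambda\circ\cdots\circ\Lambda(n))^{-1/2}$, with $L$ compositions.

Third, we show why the weights and the form of the hypothesis must change. The confidence interval of SZ can undercover asymptotically, even with one stage and constant exploration (Proposition~\ref{prop:fail}). Their abstract condition on the weights constrains the Jacobian only on average over episodes, and under that condition alone no estimator can satisfy our conclusion (Proposition~\ref{prop:avg}). We therefore assume a floor on exploration in each episode. Our floor is weaker than the one SZ use in all their explicit constructions.

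Finally, we apply the theory to bilinear features and show that, for any finite treatment set, the rate does not depend on the horizon (Corollary~\ref{cor:bilinear}).

Several tools come from earlier work. The moment equations are those of Robins \cite{robins} and SZ. Our steering rule is a normalized, multistage version of the recursion in \cite{deshpande}. Stopping when accumulated information reaches a fixed level goes back at least to \cite{lai}. Completing a martingale to a fixed variance is a standard proof device \cite{bolthausen,cattaneo}, and \cite{khamaru,ying} use augmentation inside estimators. Our two martingale approximation lemmas follow Bolthausen's method \cite{bolthausen}. They measure time by realized squares, as in \cite{ramdas}, and one uses the stopping-time and integration arguments of \cite{wu,su}.

\section{Setup}

We use the model of SZ, with weaker conditions on noise and exploration.

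\subsection{Episodic Potential Outcome}

Units $i=1,\dots,n$ are drawn independently from a common population. At stage $j\in[1:L]$ the agent sees a state $S_{i,j}$ and assigns a treatment $T_{i,j}\in\mathcal T$, where $0\in\mathcal T$ is a baseline. An outcome $Y_i$ is revealed after stage $L$. The behavior policy in episode $i$ is known, and may depend arbitrarily on the $\sigma$-field $\F_i$ generated by earlier episodes.

Let $\F^+_{i,j}$ be generated by $\F_i$, $S_{i,1:j}$ and $T_{i,1:j-1}$. Write $\E_i$ for expectation given $\F_i$, and $\E^+_{i,j}$, $\Var^+_{i,j}$, $\Cov^+_{i,j}$ for moments given $\F^+_{i,j}$. Let $Y_i(T_{i,1:j-1},\pi_{j:L})$ be the potential outcome when a policy $\pi$ takes over at stage $j$.

\begin{assumption}[Sequential Conditional Exogeneity]\label{a:exo}
For all $i$, $j$ and $\pi$, the variables $Y_i(T_{i,1:j-1},\pi_{j:L})$ and $T_{i,j}$ are independent given $\F^+_{i,j}$.
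\end{assumption}

\subsection{Inference Goal: Policy Value and Dynamic Treatment Effects}

Fix an evaluation policy $\pi^*$, with value $\theta_0^*=\E[Y_i(\pi^*_{1:L})]$.

\begin{assumption}[Linear Blip Functions]\label{a:blip}
For known maps $\phi_j$ that vanish when $T_{i,j}=0$, and unknown $\theta_j^*\in\R^d$,
\[
\E\big[Y_i(T_{i,1:j},\pi^*_{j+1:L})-Y_i(T_{i,1:j-1},0,\pi^*_{j+1:L})\mid\F^+_{i,j},T_{i,j}\big]=\phi_j(S_{i,1:j},T_{i,1:j})^\top\theta_j^*.
\]
\end{assumption}

Set $\Phi_{i,0}=1$ and
\[
\Phi_{i,j}=\phi_j(S_{i,1:j},T_{i,1:j})-\phi_j\big(S_{i,1:j},T_{i,1:j-1},\pi_j^*(S_{i,1:j},T_{i,1:j-1})\big).
\]
The target is $\theta^*=(\theta_0^*,\dots,\theta_L^*)\in\R^p$, where $p=1+dL$.

\subsection{Research Question}

We seek confidence regions that are valid uniformly over all agents and environments satisfying the following two conditions, for a constant $K\ge1$.

\begin{assumption}[Boundedness and Noise]\label{a:bdd}
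The parameter $\theta^*$ lies in a known closed box $\Theta\subset[-K,K]^p$. Almost surely, $|Y_i|\le K$, $\|\Phi_{i,j}\|\le K$ and $\Var(Y_i\mid\F^+_{i,L},T_{i,L})\ge1/K$.
\end{assumption}

\begin{assumption}[Exploration]\label{a:exp}
For known numbers $\varepsilon_1,\dots,\varepsilon_n\in(0,1]$, almost surely,
\[
\E_i\big[\Var^+_{i,j}(\Phi_{i,j})\big]\succeq K^{-1}\varepsilon_i I\qquad\text{for all $i$ and all $j\in[1:L]$}.
\]
\end{assumption}

\begin{remark}
The noise bound follows from the homoscedasticity assumption of SZ at $j=L$. Here the variance may depend on the treatments in any way. Assumption~\ref{a:exp} follows from their bilinear feature and overlap assumptions (Section~\ref{sec:app}). It requires exploration only on average over the histories within an episode.
\end{remark}

\paragraph{Notation.}
Norms are Euclidean or operator norms. Coordinate $a\in[1:p]$ has basis vector $e_a$ and belongs to stage $j(a)$. We put $\dir(x)=x/\|x\|$ and let $\dir(0)$ be a fixed unit vector. Unless stated otherwise, constants $C,c>0$ depend only on $(K,d,L)$ and may change between lines. Cumulative exploration is
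\[
\Lambda(x)=\int_0^x\varepsilon_{\lceil t\rceil}\,dt,\qquad 0\le x\le n.
\]

\section{Identification and Estimation}

\subsection{Identification via Moment Equations}

Define the residuals $R_{i,j}(\theta)=Y_i-\sum_{k=j}^L\Phi_{i,k}^\top\theta_k$ for $j\in[0:L]$. An \emph{instrument} for stage $j\ge1$ is a known bounded vector $\Psi_{i,j}\in\R^d$, determined by $\F^+_{i,j}$ and $T_{i,j}$, with $\E^+_{i,j}\Psi_{i,j}=0$. Set $\Psi_{i,0}=1$. The moment vector is
\[
m_i(\theta)=\big(\Psi_{i,j}R_{i,j}(\theta)\big)_{j=0}^L=\beta_i-J_i\theta.
\]
Here $\beta_i=(\Psi_{i,j}Y_i)_{j=0}^L$, and the $(j,k)$ block of $J_i$ is $\Psi_{i,j}\Phi_{i,k}^\top$ for $k\ge j$ and zero otherwise.

\begin{lemma}[Robins \cite{robins}; SZ, Lemmas 1 and 2]\label{lem:id}
Under Assumptions~\ref{a:exo} and~\ref{a:blip}, for $j\ge1$,
\[
\E[R_{i,j}(\theta^*)\mid\F^+_{i,j},T_{i,j}]=\E^+_{i,j}[Y_i(T_{i,1:j-1},\pi^*_{j:L})].
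\]
Consequently $\E_i[m_i(\theta^*)]=0$.
\end{lemma}

For a unit vector $u$, let $g_{i,j}(u)=u^\top\E_i[\Psi_{i,j}\Phi_{i,j}^\top]u$.

\begin{property}[Aligned Instruments]\label{p:align}
We have $\Psi_{i,L}=\Phi_{i,L}-\E^+_{i,L}\Phi_{i,L}$. For all $i$, all $j\ge1$ and all unit vectors $u$,
\[
\|\Psi_{i,j}\|\le K,\qquad g_{i,j}(u)\ge K^{-1}\max\big\{\varepsilon_i,\ \E_i(u^\top\Psi_{i,j})^2\big\}.
\]
\end{property}

This is no additional restriction on the data. Under Assumptions~\ref{a:bdd} and~\ref{a:exp}, the default choice $\Psi_{i,j}=\Phi_{i,j}-\E^+_{i,j}\Phi_{i,j}$ has $g_{i,j}(u)=\E_i(u^\top\Psi_{i,j})^2$ and satisfies Property~\ref{p:align} after doubling $K$. The next property is optional and gives faster rates.

\begin{property}[Bounded Spillover]\label{p:spill}
For all $i$, all $1\le j<k\le L$ and all unit vectors $u$,
\[
\big\|\E_i[(u^\top\Psi_{i,j})\Phi_{i,k}]\big\|\le K g_{i,j}(u).
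\]
\end{property}

\subsection{Adaptively Weighted Generalized Method of Moments}

Given $\F_i$-measurable $p\times p$ matrices $H_i$, let $\hat\theta$ be the minimum-norm element of
\begin{equation}\label{eq:gmm}
\operatorname*{argmin}_{\theta\in\R^p}\Big\|\sum_{i=1}^nH_i\,m_i(\theta)\Big\|^2.
\end{equation}
Unlike those of SZ, our weights are not block diagonal. They depend on the \emph{effective sample sizes}
\begin{equation}\label{eq:N}
N_L=\Lambda(n),\qquad N_j=\Lambda(N_{j+1})\quad(1\le j<L),\qquad N_0=N_1.
\end{equation}
When Property~\ref{p:spill} holds we may instead take
\begin{equation}\label{eq:Nflat}
N_0=N_1=\dots=N_L=\Lambda(n).
\end{equation}
In both cases $N_0\le\dots\le N_L$. For a tuning parameter $\gamma\ge1$, put
\[
r_j=N_j/\gamma,\qquad s_j=\gamma^{1+L/2}N_j^{-1/2},\qquad D=\diag(s_{j(1)},\dots,s_{j(p)}).
\]
The number $s_j$ will be the standard error at stage $j$. Note that $r_j^{-1/2}\le s_j\le s_0$.

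We divide the episodes into consecutive blocks. Let $b=1/(2(L+p+1))$, and let $\I_0$ consist of the first $\lceil bN_0\rceil$ episodes. For $k=1,\dots,L+p$, let $\I_k$ be the shortest run of episodes following $\I_{k-1}$ with $\sum_{i\in\I_k}\varepsilon_i\ge bN_{k\wedge L}$.

\begin{lemma}[Blocks]\label{lem:blocks}
If $bN_0\ge1$, all blocks fit in $[1:n]$ and $|\I_0|\le N_1$. Under \eqref{eq:N}, also $|\I_k|\le N_{k+1}$ for $1\le k<L$.
\end{lemma}

\paragraph{Standing conditions.}
We say that the \emph{standing conditions} hold if:
\begin{itemize}
\item Assumptions~\ref{a:exo}--\ref{a:exp} and Property~\ref{p:align} hold;
\item the $N_j$ are given by \eqref{eq:N}, or Property~\ref{p:spill} holds and they are given by \eqref{eq:Nflat};
\item $\gamma_0\le\gamma\le N_0$, where $\gamma_0\ge1/b$ is a sufficiently large constant depending only on $(K,d,L)$.
\end{itemize}

\section{Consistency under Steering Weights}

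\subsection{Steering the Jacobian}

On $\I=\I_0\cup\dots\cup\I_L$ we choose weights that bring $\sum_{i\in\I}H_iJ_i$ close to $D^{-1}$. For each row we track the part $u$ of the target that is still missing. Block $\I_k$ removes the stage-$k$ component of $u$. Since $J_i$ is block upper triangular, this disturbs only later components, which later blocks then remove.

\begin{algo}[Steering]\label{alg:steer}
For each $a\in[1:p]$ separately, start from $u=(u_0,\dots,u_L)=e_a/s_{j(a)}$. For $k=0,\dots,L$, set $\eta_k=\|u_k\|/r_k$ and process $i\in\I_k$ in order:
\begin{enumerate}
\item Call $i$ \emph{active} if $\|u_k\|>\eta_k\sqrt{r_k}$.
\item If $i$ is active, row $a$ of $H_i$ equals $\eta_k\dir(u_k)^\top$ in the stage-$k$ columns and zero elsewhere. Otherwise the row is zero.
\item Update $u^\top\leftarrow u^\top-e_a^\top H_iJ_i$.
\end{enumerate}
\end{algo}

Let $U$ have the final vectors $u^\top$ as its rows, so that $\sum_{i\in\I}H_iJ_i=D^{-1}-U$. For $i\in\I_k$ we have
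\[
H_im_i(\theta)=\omega_iR_{i,k}(\theta),
\]
where $\omega_{i,a}=\eta_k\dir(u_k)^\top\Psi_{i,k}$ if $i$ is active for row $a$, and $\omega_{i,a}=0$ otherwise.

\begin{lemma}[Steering]\label{lem:steer}
Suppose the standing conditions hold and $r_{j(a)}\ge K^6$. There is an event $\mathcal E_a$ of probability at least $1-Ce^{-cr_{j(a)}}$ on which, for row $a$,
\[
\max_k\eta_k^2r_k\le C_1/\gamma,\qquad\sum_{i\in\I}\omega_{i,a}^2\le C_1/\gamma,\qquad\|U^\top e_a\|^2\le C_1/\gamma.
\]
The constant $C_1$ depends only on $(K,d,L)$.
\end{lemma}

Let the pilot estimator $\tilde\theta$ be the projection of $D\sum_{i\in\I}H_i\beta_i$ onto $\Theta$.

\begin{theorem}[Consistency]\label{thm:cons}
Under the standing conditions, $\E\|\tilde\theta_j-\theta_j^*\|^2\le Cs_j^2$ for every $j\in[0:L]$.
\end{theorem}

\subsection{A Matching Lower Bound}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $(\varepsilon_i)$ be nonincreasing, let $N_j$ be given by \eqref{eq:N}, and let $0<h\le\min\{1,\sqrt{N_0}\}$. There are two homoscedastic instances with the same agent, satisfying Assumptions~\ref{a:exo}--\ref{a:exp} with $d=1$ and $K=2L+8$, such that:
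\begin{enumerate}
\item[(a)] $\theta^*=0$ in the first, and $|\theta_j^*|\ge hN_j^{-1/2}$ for all $j\in[0:L]$ in the second;
\item[(b)] the laws of the data are within total variation distance $2Lh$.
\end{enumerate}
The same holds for \eqref{eq:Nflat}, with binary treatments and Property~\ref{p:spill} satisfied.
\end{theorem}

Take $h=\min\{1,\sqrt{N_0}\}/(8L)$. In one of the two instances, any estimator of $\theta_j^*$ errs by at least $hN_j^{-1/2}/2$ with probability at least $3/8$. Any interval with $90\%$ coverage in both has length at least $hN_j^{-1/2}$ with probability at least $1/2$. Thus the rate $N_j^{-1/2}$ is optimal.

\section{Asymptotic Normality of AW-GMM Estimation}

\subsection{Calibrating the Variance}

Steering leaves a martingale whose quadratic variation is random but, with high probability, at most $I/2$. The last $p$ blocks raise it to $I$. They use last-stage moments, with directions chosen to keep their own Jacobian near zero, and they stop according to observed squared residuals. No conditional variance is estimated.

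\begin{algo}[Calibration]\label{alg:cal}
Let $\hat Q=\sum_{i\in\I}H_im_i(\tilde\theta)m_i(\tilde\theta)^\top H_i^\top$ and $\Gamma=(I-\hat Q)_+^{1/2}$, where $(\cdot)_+$ sets negative eigenvalues to zero. For each $a\in[1:p]$, start from $v=0\in\R^d$ and $V=0$. Process $i\in\I_{L+a}$ in order, as long as $V<1$:
\begin{enumerate}
\item Let $H_i$ equal $r_L^{-1/2}\Gamma e_a\dir(v)^\top$ in the stage-$L$ columns and zero elsewhere.
\item With $w_i=\dir(v)^\top\Psi_{i,L}$, update $v\leftarrow v-w_i\Phi_{i,L}$ and $V\leftarrow V+w_i^2R_{i,L}(\tilde\theta)^2/r_L$.
\end{enumerate}
For all remaining episodes set $H_i=0$ and $w_i=0$.
\end{algo}

Every $H_i$ is $\F_i$-measurable. Let $v^{(a)}$ be the final value of $v$ in block $\I_{L+a}$, and let
\[
W_a=r_L^{-1/2}\sum_{i\in\I_{L+a}}w_iR_{i,L}(\theta^*).
\]

\begin{lemma}[Calibration]\label{lem:cal}
Suppose the standing conditions hold and $s_0\le c$ for a sufficiently small constant $c$.
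\begin{enumerate}
\item[(a)] Given the episodes before $\I_{L+a}$, the Kolmogorov distance between $W_a$ and $\N(0,1)$ is at most $C(s_0+\|\tilde\theta-\theta^*\|)\log(1/s_0)$.
\item[(b)] $\PP(\|v^{(a)}\|>\sqrt{r_L})\le Cs_0$.
\end{enumerate}
\end{lemma}

\subsection{Strong Gaussian Approximation}

\begin{theorem}[Strong Gaussian Approximation]\label{thm:main}
Suppose the standing conditions hold. Let $\hat\theta$ be the AW-GMM estimator \eqref{eq:gmm} with the weights of Algorithms~\ref{alg:steer} and~\ref{alg:cal}, and let $Z\sim\N(0,I_p)$. Then
\begin{equation}\label{eq:main}
\sup_{\mathcal C}\Big|\PP\big(D^{-1}(\hat\theta-\theta^*)\in\mathcal C\big)-\PP(Z\in\mathcal C)\Big|\le C\gamma^{1+L/2}\,\frac{\log(eN_0)}{\sqrt{N_0}},
\end{equation}
where the supremum is over convex Borel subsets of $\R^p$, and $C$ depends only on $(K,d,L)$.
\end{theorem}

\begin{remark}
With $\gamma=\gamma_0$, the standard errors have the optimal order $N_j^{-1/2}$. If $K$ is unknown, $\gamma=\log N_0$ is valid for large $N_0$ and costs only logarithmic factors. Optimality refers to worst-case rates with $d$ and $L$ fixed. Calibration adds variance deliberately, and the intervals do not shorten when the agent explores more than its stated schedule. We claim no efficiency in the constants and no lower bound matching \eqref{eq:main}.
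\end{remark}

\subsection{Post-RL Inference}

Since $D$ is deterministic, we can apply \eqref{eq:main} directly to slabs and cubes.

\begin{corollary}[Uniform Confidence Intervals and Bands]\label{cor:ci}
Under the conditions of Theorem~\ref{thm:main}, let $z$ and $z_\infty$ be the $(1-\delta)$-quantiles of $|Z_1|$ and $\|Z\|_\infty$. For every $\ell\ne0$, each of the events
\[
\big\{|\ell^\top(\hat\theta-\theta^*)|\le z\|D\ell\|\big\},\qquad\big\{|e_a^\top(\hat\theta-\theta^*)|\le z_\infty s_{j(a)}\text{ for all }a\big\}
\]
has probability that differs from $1-\delta$ by at most the right side of \eqref{eq:main}.
\end{corollary}

For a fixed nonincreasing sequence $(\varepsilon_i)$, we have $N_0\to\infty$ exactly when $\sum_i\varepsilon_i=\infty$. By Corollary~\ref{cor:ci} and Theorem~\ref{thm:lower}, this condition is necessary and sufficient for uniformly valid intervals that shrink to zero.

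\subsection{The Role of the Jacobian}

The proof of Theorem 2 in SZ applies a bound for fixed convex sets to sets that depend on the random Jacobian. The next result shows that this step matters. We use no result of SZ other than Lemma~\ref{lem:id}.

\begin{proposition}\label{prop:fail}
There is an instance with $L=d=1$ and $\alpha=0$ that satisfies all assumptions of SZ and has the following property. With oracle weights, the interval for $\theta_0^*$ in their Corollary 2 has limiting coverage strictly below its nominal level, at every level in $(0,1)$.
\end{proposition}

Theorem~\ref{thm:main} applies to this instance. One might also hope to replace Assumption~\ref{a:exp} by the existence of stabilizing weights in the sense of SZ (their Property 2, where the exponent $\alpha_1=0$ corresponds to no decay). This is impossible.

\begin{proposition}\label{prop:avg}
There is a family of instances with $L=1$ and $d=2$, indexed by $\theta_1^*=\vartheta\in[-\frac14,\frac14]^2$, that satisfies Assumptions~\ref{a:exo}--\ref{a:bdd} and admits stabilizing weights with $\alpha_1=0$. In this family, no estimator $\hat\vartheta_2$ and deterministic $0<t_n=O(n^{-1/2})$ satisfy $(\hat\vartheta_2-\vartheta_2)/t_n\Rightarrow\N(0,1)$ uniformly in $\vartheta$.
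\end{proposition}

\section{Application to Decaying Exploration under Bilinear Features}\label{sec:app}

We now take the setting in which SZ construct their weights. Let $\mathcal T$ be bounded, and let
\[
\Phi_{i,j}=\big(T_{i,j}-\pi_j^*(S_{i,1:j},T_{i,1:j-1})\big)\otimes X_{i,j}
\]
for a bounded $\F^+_{i,j}$-measurable vector $X_{i,j}$. Their overlap assumption implies, for some $c_0>0$,
\begin{equation}\label{eq:overlap}
\Sigma_{i,j}:=\Var^+_{i,j}(T_{i,j})\succeq c_0\,i^{-\alpha}I,\qquad\E_i[X_{i,j}X_{i,j}^\top]\succeq c_0I.
\end{equation}

\begin{corollary}\label{cor:bilinear}
Suppose Assumptions~\ref{a:exo}--\ref{a:bdd} and \eqref{eq:overlap} hold, with $\alpha\in[0,1)$. Let $\gamma$ be a large constant.
\begin{enumerate}
\item[(a)] With the default instruments, $s_j\asymp n^{-(1-\alpha)^{L-j+1}/2}$ for $j\ge1$ and $s_0=s_1$. The error in \eqref{eq:main} is $O(n^{-(1-\alpha)^L/2}\log n)$.
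\item[(b)] Suppose either that $\mathcal T$ is finite, or that treatments are scalar and the maps $t\mapsto\E[\Phi_{i,k}\mid\F^+_{i,j},T_{i,j}=t]$, $k>j$, are uniformly Lipschitz. For $1\le j<L$ use
\[
\Psi_{i,j}=i^{-\alpha}\big(\Sigma_{i,j}^{-1}(T_{i,j}-\E^+_{i,j}T_{i,j})\big)\otimes X_{i,j}.
\]
Then Properties~\ref{p:align} and~\ref{p:spill} hold. With \eqref{eq:Nflat}, $s_j\asymp n^{-(1-\alpha)/2}$ for all $j$, and the error in \eqref{eq:main} is $O(n^{-(1-\alpha)/2}\log n)$.
\end{enumerate}
Constants may also depend on $\alpha$, $c_0$, $\mathcal T$, the bound on $X_{i,j}$ and the Lipschitz constant.
\end{corollary}

\begin{remark}
The consistency rate of SZ for $\theta_j^*$ is $n^{-(1-(L-j+1)\alpha)/2}$. Part (a) is strictly faster whenever $\alpha>0$ and $j<L$. For $j\ge1$, their rate is what \eqref{eq:N} gives for the flat schedule $\varepsilon_i\equiv n^{-\alpha}$, so the gain comes from the heavier exploration in early episodes. At the boundary $\varepsilon_i=1/i$, inference remains possible, and $N_0$ is of the order of the $L$-fold iterated logarithm of $n$.
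\end{remark}

\begin{thebibliography}{99}\small
\bibitem{bental} Ben-Tal A, Teboulle M (1990) A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139:165--170.
\bibitem{bibaut} Bibaut A, Dimakopoulou M, Kallus N, Chambaz A, van der Laan M (2021) Post-contextual-bandit inference. \emph{NeurIPS}.
\bibitem{bolthausen} Bolthausen E (1982) Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10:672--688.
\bibitem{cattaneo} Cattaneo MD, Masini RP, Underwood WG (2022) Yurinskii's coupling for martingales. arXiv:2210.00362.
\bibitem{deshpande} Deshpande Y, Mackey L, Syrgkanis V, Taddy M (2018) Accurate inference for adaptive linear models. \emph{ICML}.
\bibitem{gk} Ganesaraman A, Kosorok MR (2026) Online V-learning with adaptive longitudinal data. arXiv:2611.32947.
\bibitem{guo} Guo Y, Xu Z (2025) Statistical inference for misspecified contextual bandits. arXiv:2509.06287.
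\bibitem{hadad} Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS} 118(15).
\bibitem{hirano} Hirano K, Porter JR (2012) Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80:1769--1790.
\bibitem{khamaru} Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright MJ (2021) Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
\bibitem{lai} Lai TL, Siegmund D (1983) Fixed accuracy estimation of an autoregressive parameter. \emph{Ann. Statist.} 11:478--485.
\bibitem{leiner} Leiner J, Bibaut A, Kallus N, Ramdas A, Khamaru K (2026) Adaptive inference for functionals of M-estimands. arXiv:2609.39274.
\bibitem{raic} Rai\v{c} M (2019) A multivariate Berry--Esseen theorem with explicit constants. \emph{Bernoulli} 25:2824--2853.
\bibitem{ramdas} Ramdas A, Martinez-Taboada D (2026) Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
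\bibitem{robins} Robins JM (2004) Optimal structural nested models for optimal sequential decisions. \emph{Proc. Second Seattle Symposium in Biostatistics}, 189--326.
\bibitem{shen} Shen Z, Zenati H, Kallus N, Gretton A, Khamaru K, Bibaut A (2026) Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
\bibitem{su} Su ZY, Sun X (2026) Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.
\bibitem{sz} Syrgkanis V, Zhan R (2023) Post reinforcement learning inference. arXiv:2302.08854. Numbering follows the revised arXiv version.
\bibitem{vdv} van der Vaart AW (1998) \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{wu} Wu W (2026) Berry--Esseen bounds for multivariate martingale difference sequences in the convex distance. arXiv:2612.21113.
\bibitem{ying} Ying M, Khamaru K, Zhang CH (2023) Adaptive linear estimating equations. arXiv:2307.07320.
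\bibitem{zjm} Zhang KW, Janson L, Murphy SA (2021) Statistical inference with M-estimators on adaptively collected data. \emph{NeurIPS}.
\bibitem{zvdl} Zhang W, van der Laan M (2026) Longitudinal adaptive experimental design for learning multiple target estimands with semiparametric efficient inference. arXiv:2607.29421.
\end{thebibliography}

\appendix

\section{Proofs of Main Lemmas}

The proofs use three general martingale lemmas from Appendix~\ref{app:aux}. Throughout, $|R_{i,k}(\theta)|\le C$ for $\theta\in\Theta$, and $R_{i,k}$ is $C$-Lipschitz in $\theta$.

\subsection{Proof of Lemma~\ref{lem:blocks}}

Call $\sum_{i\in A}\varepsilon_i$ the mass of $A$. We have $|\I_0|<2bN_0\le N_1$, so $\I_0$ has mass below $2bN_0$. Suppose each $\I_l$ with $l<k$ exists and has mass below $2bN_{l\wedge L}$. The remaining mass exceeds $(1-2bk)N_L\ge2bN_L$, so $\I_k$ exists. By minimality, its mass is below $bN_{k\wedge L}+1\le2bN_{k\wedge L}$.

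Under \eqref{eq:N}, for $1\le k<L$, the last episode $t$ of $\I_k$ satisfies
\[
\Lambda(t)<2b(k+1)N_k\le N_k=\Lambda(N_{k+1}).
\]
Hence $|\I_k|\le t<N_{k+1}$. \qed

\subsection{Proof of Lemma~\ref{lem:steer}}

Fix $a$ and put $j=j(a)$. For $k<j$ we have $\eta_k=0$ and no episode is active.

\paragraph{Step 1: One block.}
Fix $k\ge j$ and condition on the episodes before $\I_k$. If $\eta_k=0$, nothing changes in this block, so suppose $\eta_k>0$. For active $i$ put
\[
w_i=\dir(u_k)^\top\Psi_{i,k},\qquad g_i=g_{i,k}(\dir(u_k)),
\]
using the value of $u_k$ before episode $i$. For inactive $i$ put $w_i=g_i=0$. Property~\ref{p:align} gives $|w_i|\le K$ and $\E_iw_i^2\le Kg_i$. These bounds also hold for $k=0$, where $g_i=1$ for active $i$. The update subtracts $\eta_kw_i\Phi_{i,k'}$ from $u_{k'}$ for each $k'\ge k$.

Let $\ell_i$ be the value of $\|u_k\|/\eta_k$ before episode $i$, and let $\Delta_i=\ell_{i+1}-\ell_i$. Then $|\Delta_i|\le K|w_i|$. Also $\sum_{i\in\I_k}\Delta_i\ge-r_k$, since $\ell_i$ starts at $r_k$. For $x\ne0$ and any $y$,
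\[
\|x+y\|\le\|x\|+\dir(x)^\top y+\frac{\|y\|^2}{2\|x\|}.
\]
An active episode has $\ell_i>\sqrt{r_k}\ge K^3$, and therefore
\[
\E_i\Delta_i\le-g_i+\frac{K^2\,\E_iw_i^2}{2K^3}\le-\frac{g_i}2.
\]

Let $G=\sum_{i\in\I_k}g_i$. Consider the sequences $x_i=\Delta_i$, $x_i=w_i^2$, and the coordinates of $\pm w_i\Phi_{i,k'}$ for $k'>k$. Each satisfies $|x_i|\le K|w_i|$. By Lemma~\ref{lem:conc} with $B=K^3$, with probability at least $1-Ce^{-cr_k}$ all of them obey
\begin{equation}\label{eq:dev}
\sum_{i\in\I_k}x_i<\sum_{i\in\I_k}\E_ix_i+G/4+r_k.
\end{equation}
We work on this event. Taking $x_i=\Delta_i$ gives $-r_k<-G/4+r_k$, so $G<8r_k$.

If all of $\I_k$ were active, we would have $G\ge bN_k/K=b\gamma r_k/K\ge8r_k$, provided $\gamma_0\ge8K/b$. So some episode is inactive, and $u$ is unchanged for the rest of the block. Taking also $x_i=w_i^2$ in \eqref{eq:dev}, we obtain
\begin{equation}\label{eq:block}
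\|u_k\|\le\eta_k\sqrt{r_k}\ \text{ at the end of }\I_k,\qquad\sum_{i\in\I_k}w_i^2\le11Kr_k.
\end{equation}

\paragraph{Step 2: Spillover.}
We claim that for $k<k'\le L$,
\begin{equation}\label{eq:spill}
\Big\|\sum_{i\in\I_k}w_i\Phi_{i,k'}\Big\|\le C\sqrt{\gamma\,r_kr_{k+1}}.
\end{equation}
If $k=0$, or if \eqref{eq:N} is used, then $|\I_k|\le\gamma r_{k+1}$ by Lemma~\ref{lem:blocks}. The claim then follows from \eqref{eq:block} and Cauchy--Schwarz. Otherwise Property~\ref{p:spill} holds and $r_k=r_{k+1}$. In that case \eqref{eq:dev} bounds each coordinate of the sum in absolute value by $KG+G/4+r_k\le11Kr_k$.

\paragraph{Step 3: Induction over stages.}
Let $\mathcal E_a$ be the intersection of the events above over $k\ge j$, and put $y_k=\eta_k\sqrt{r_k}$. Then $y_j=(s_j\sqrt{r_j})^{-1}=\gamma^{-(L+1)/2}$. For $k'>j$, the value of $u_{k'}$ at the start of $\I_{k'}$ comes entirely from spillover. Since $r_{k+1}\le r_{k'}$ for $k<k'$, \eqref{eq:spill} gives
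\[
y_{k'}\le C\sqrt\gamma\sum_{k=j}^{k'-1}y_k.
\]
By induction, $y_k\le C\gamma^{(k-j)/2}\gamma^{-(L+1)/2}\le C\gamma^{-1/2}$.

Blocks after $\I_k$ do not change $u_k$. Hence \eqref{eq:block} yields $\|U^\top e_a\|^2\le\sum_ky_k^2$ and $\sum_i\omega_{i,a}^2\le11K\sum_ky_k^2$. \qed

\subsection{Proof of Lemma~\ref{lem:cal}}

Condition on the episodes before $\I_{L+a}$, which fixes $\tilde\theta$. For $i\in\I_{L+a}$ let
\[
g_i=\E_iw_i^2,\qquad x_i=w_i^2R_{i,L}(\tilde\theta)^2,\qquad\mu_i=\E_ix_i.
\]
Then $0\le x_i\le B$ for a constant $B$. Given $\F^+_{i,L}$ and $T_{i,L}$, the value of $w_i$ is fixed, and $R_{i,L}(\tilde\theta)$ has the same variance as $Y_i$. So $\mu_i\ge g_i/K$. While $V<1$, Property~\ref{p:align} gives $g_i\ge\varepsilon_i/K$.

\paragraph{Part (a).}
Apply Lemma~\ref{lem:conc} to $-x_i$, using $\E_ix_i^2\le B\mu_i$. With probability at least $1-e^{-cr_L}$,
\[
\sum_ix_i>\tfrac34\sum_i\mu_i-r_L.
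\]
If $V$ never reaches $1$, then $\sum_ix_i<r_L$, while $\sum_i\mu_i\ge b\gamma r_L/K^2\ge3r_L$ for $\gamma_0\ge3K^2/b$. This contradicts the display. So $V$ fails to reach $1$ with probability at most $e^{-cr_L}\le Cs_0$.

Put $\xi_i=r_L^{-1/2}w_iR_{i,L}(\theta^*)$ and $q_i=x_i/r_L$. Lemma~\ref{lem:id} gives $\E_i\xi_i=0$. Moreover,
\[
\E_i|q_i-\xi_i^2|\le C\|\tilde\theta-\theta^*\|\,g_i/r_L\le C\|\tilde\theta-\theta^*\|\,\E_iq_i.
\]
Lemma~\ref{lem:stop}, with $\epsilon=Cs_0$ and $\delta=C\|\tilde\theta-\theta^*\|$, proves (a).

\paragraph{Part (b).}
Let $F(v)=\cosh(\lambda\|v\|)$ with $\lambda=1/(2K^2)$. Its gradient is $\lambda\sinh(\lambda\|v\|)\dir(v)$, and its Hessian is at most $\lambda^2F(v)I$. A step has length at most $K|w_i|\le K^2$, so $F$ grows by a factor of at most $e^{1/2}$ along it. Since $\Psi_{i,L}$ is the centered feature, $\E_i[w_i\dir(v)^\top\Phi_{i,L}]=g_i$. Taylor's formula gives
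\[
\E_iF(v-w_i\Phi_{i,L})-F(v)\le\lambda g_i\big(\cosh(\lambda\|v\|)-\sinh(\lambda\|v\|)\big)\le\lambda g_i.
\]
The stopping rule gives $\E\sum_ig_i\le K\,\E\sum_ix_i\le K(r_L+B)$. Thus $\E F(v^{(a)})\le Cr_L$. By Markov's inequality,
\[
\PP(\|v^{(a)}\|>\sqrt{r_L})\le Cr_Le^{-\lambda\sqrt{r_L}}\le Cr_L^{-1/2}\le Cs_0,
\]
which proves (b). \qed

\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

Fix $a$ and put $j=j(a)$. If $r_j<K^6$, then $s_j>K^{-3}$, and the claim follows because $\Theta$ is bounded. Otherwise Lemma~\ref{lem:steer} applies.

For $i\in\I_k$ with $k\le L$, define the predictable truncation
\[
\omega'_{i,a}=\omega_{i,a}\,\one\Big\{\eta_k^2r_k\le C_1/\gamma,\ \sum_{l<i}\omega_{l,a}^2\le C_1/\gamma\Big\},\qquad\xi'_{i,a}=\omega'_{i,a}R_{i,k}(\theta^*).
\]
On $\mathcal E_a$ we have $\omega'_{i,a}=\omega_{i,a}$ for all $i$. By Lemma~\ref{lem:id} and the definition of the truncation, almost surely,
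\begin{equation}\label{eq:trunc}
\E_i\xi'_{i,a}=0,\qquad|\xi'_{i,a}|\le Cr_j^{-1/2},\qquad\sum_{i\in\I}(\xi'_{i,a})^2\le C/\gamma.
\end{equation}

Let $M=\sum_{i\in\I}H_im_i(\theta^*)$ and $M'_a=\sum_{i\in\I}\xi'_{i,a}$. Then $\E(M'_a)^2\le C$ and
\[
D\sum_{i\in\I}H_i\beta_i-\theta^*=D(M-U\theta^*).
\]
Projection onto a box containing $\theta^*$ does not increase the error in any coordinate. On $\mathcal E_a$ we therefore have $|e_a^\top(\tilde\theta-\theta^*)|\le s_j(|M'_a|+C)$. The complement contributes at most $Ce^{-cr_j}\le C/r_j\le Cs_j^2$ to the mean squared error. Summing over the coordinates of stage $j$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Take constant states, $\pi^*\equiv0$, $\Phi_{i,j}=T_{i,j}$ and $\Theta=[-K,K]^p$. Let
\[
Y_i(t_{1:L})=\theta_0^*+\sum_{j=1}^L\theta_j^*t_j+\nu_i,
\]
where the $\nu_i$ are independent with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Their variance is $1/3-2/\pi^2>1/8$. Since $\|(\sqrt f)'\|_{L^2}^2=\pi^2/4$, the squared Hellinger distance between $f$ and its shift by $t$ is at most $\pi^2t^2/4$.

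Both agents below generate independent episodes. Squared Hellinger distance is subadditive over products and bounds squared total variation. So the laws under $0$ and $\theta$ satisfy
\begin{equation}\label{eq:hell}
\mathrm{TV}^2\le\frac{\pi^2}4\sum_{i=1}^n\E\Big(\theta_0+\sum_{j=1}^L\theta_jT_{i,j}\Big)^2.
\end{equation}

\paragraph{General treatments.}
Let $\zeta_{i,j}$ be independent random signs, and set
\[
T_{i,1}=\sqrt{\varepsilon_i}\,\zeta_{i,1}-1,\qquad
T_{i,j+1}=\sqrt{\varepsilon_i}\,\zeta_{i,j+1}-\sqrt{\frac{\varepsilon_iN_{j+1}}{N_j}}\;\zeta_{i,j}\,\one\Big\{\varepsilon_i\le\frac{N_j}{N_{j+1}}\Big\}.
\]
The sign $\zeta_{i,j}$ can be recovered from $T_{i,1:j}$, so this is a valid behavior policy. It has $|T_{i,j}|\le2$ and $\Var^+_{i,j}(T_{i,j})=\varepsilon_i$.

Take $\theta_j=hN_j^{-1/2}\le1$ for all $j$. Then $|Y_i|\le2L+2$, and all the assumptions hold. Because $N_0=N_1$,
\[
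\theta_0+\sum_{j=1}^L\theta_jT_{i,j}=h\sum_{j=1}^L\sqrt{\varepsilon_i/N_j}\;\zeta_{i,j}\,\one\{j=L\text{ or }\varepsilon_i>N_j/N_{j+1}\}.
\]
If $j<L$ and $i\ge N_{j+1}$, monotonicity gives $N_j=\Lambda(N_{j+1})\ge N_{j+1}\varepsilon_i$, so the indicator vanishes. For each $j$, the episodes with a nonzero indicator thus have mass at most $N_j$. The sum in \eqref{eq:hell} is at most $Lh^2$, and $\mathrm{TV}\le2Lh$.

\paragraph{Binary treatments.}
Let the $T_{i,j}\in\{0,1\}$ be independent with $\PP(T_{i,j}=0)=\varepsilon_i/2$. Their variance is at least $\varepsilon_i/4$, and the default instruments have zero spillover. Take $\theta_j=h\Lambda(n)^{-1/2}$ for $j\ge1$ and $\theta_0=-L\theta_1$. The assumptions hold again. Since $\E(\sum_j(T_{i,j}-1))^2\le L^2\varepsilon_i/2$, the sum in \eqref{eq:hell} is at most $L^2h^2/2$, and $\mathrm{TV}\le2Lh$. \qed

\section{Proof of Theorem~\ref{thm:main}}

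The right side of \eqref{eq:main} equals $Cs_0\log(eN_0)$. We may therefore assume that $s_0$ is below a small constant. In particular $r_0\ge s_0^{-2}\ge K^6$. It suffices to prove a bound $C\rho$, where $\rho=s_0\log(1/s_0)$.

Let $\mathcal E=\bigcap_a\mathcal E_a$, so that $\PP(\mathcal E^c)\le Cs_0$. Theorem~\ref{thm:cons} gives $\E\|\tilde\theta-\theta^*\|\le Cs_0$. Take $Z$ independent of the data. With $M$ as in Appendix~\ref{app:cons} and $W=(W_1,\dots,W_p)$,
\[
S:=\sum_{i=1}^nH_im_i(\theta^*)=M+\Gamma W.
\]

\paragraph{Step 1: Connect $M+\Gamma W$ with $M+\Gamma Z$.}
Replace $W_a$ by $Z_a$ in the order $a=p,\dots,1$. At step $a$, condition on $Z_{a+1:p}$ and on the episodes before $\I_{L+a}$. This fixes $M$, $\Gamma$ and $W_{1:a-1}$. Since $\mathcal C$ is convex, the set
\[
\{t:M+\Gamma(W_{1:a-1},t,Z_{a+1:p})\in\mathcal C\}
\]
is an interval. The replacement thus costs at most twice the Kolmogorov distance in Lemma~\ref{lem:cal}(a). Taking expectations and summing over $a$ gives
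\[
|\PP(S\in\mathcal C)-\PP(M+\Gamma Z\in\mathcal C)|\le C\rho.
\]

\paragraph{Step 2: Connect $M+\Gamma Z$ with $Z$.}
Let $\xi_i'=(\xi'_{i,a})_{a\le p}$, $M'=\sum_i\xi_i'$ and $Q'=\sum_i\xi_i'(\xi_i')^\top$. By \eqref{eq:trunc}, $\|\xi_i'\|\le Cs_0$, and $\sum_i\|\xi_i'\|^2\le1/2$ if $\gamma_0$ is large. Lemma~\ref{lem:complete} shows that $M'+(I-Q')^{1/2}Z$ is within $Cs_0$ of $Z$ in total variation.

On $\mathcal E$ we have $M=M'$ and $\sum_i\|\omega_i\|^2\le pC_1/\gamma$. Hence on $\mathcal E$, for large $\gamma_0$,
\[
0\preceq\hat Q\preceq I/2,\qquad\|\hat Q-Q'\|\le C\|\tilde\theta-\theta^*\|.
\]
Given the data, the two vectors being compared have laws $\N(M,I-\hat Q)$ and $\N(M,I-Q')$. Both covariances lie between $I/2$ and $I$. By Pinsker's inequality, their total variation distance is at most $C\|\hat Q-Q'\|$. Averaging, and adding $\PP(\mathcal E^c)$, costs $Cs_0$. Together with Step 1,
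\begin{equation}\label{eq:score}
\sup_{\mathcal C}|\PP(S\in\mathcal C)-\PP(Z\in\mathcal C)|\le C\rho.
\end{equation}

\paragraph{Step 3: Invert the Jacobian.}
Let $\bar v^{(a)}\in\R^p$ equal $v^{(a)}$ in the stage-$L$ coordinates and zero elsewhere. By construction,
\[
\sum_{i=1}^nH_iJ_i=D^{-1}-E,\qquad E=U+r_L^{-1/2}\sum_{a=1}^p\Gamma e_a(\bar v^{(a)})^\top.
\]
Since $\|\Gamma\|\le1$, Lemmas~\ref{lem:steer} and~\ref{lem:cal}(b) give $\|ED\|\le Cs_0\le1/2$ with probability at least $1-Cs_0$. On this event the moment equations have the unique solution
\[
D^{-1}(\hat\theta-\theta^*)=(I-ED)^{-1}S.
\]
Applying \eqref{eq:score} to a ball shows that $\|S\|\le C\sqrt{\log(1/s_0)}$ with probability at least $1-C\rho$. Hence
\[
\|D^{-1}(\hat\theta-\theta^*)-S\|\le C\rho\qquad\text{with probability at least }1-C\rho.
\]
The inner and outer $t$-parallel sets of a convex set in $\R^p$ are convex, and their standard Gaussian measures differ by at most $C_p\,t$ \cite{raic}. Applying \eqref{eq:score} to these two sets, with $t=C\rho$, proves the theorem. \qed

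\section{Proof of Propositions}

In both proofs $n=2m$, states are constant, $\pi^*\equiv0$ and $\Phi_{i,1}=T_i$. The $\zeta_i$ are independent random signs, and $\sgn(0)=1$.

\subsection{Proof of Proposition~\ref{prop:fail}}

Let the $Y_i$ be independent random signs, unaffected by treatment, so that $\theta^*=0$. Put
\[
\varsigma=\sgn\Big(\sum_{i\le m}Y_i\cdot\sum_{i\le m}\zeta_iY_i\Big),\qquad T_i=\zeta_i-2\varsigma\,\one\{i>m\}.
\]
The conditional treatment variance and the residual second moments all equal $1$. The assumptions of SZ hold with $X_{i,1}=1$, and their oracle weights are the identity. Their estimator solves
\[
\sum_i(Y_i-\theta_0-T_i\theta_1)=0,\qquad\sum_i\zeta_i(Y_i-T_i\theta_1)=0
\]
with probability tending to one.

We have $n^{-1}\sum_iT_i=-\varsigma+o_P(1)$ and $n^{-1}\sum_i\zeta_iT_i=1+o_P(1)$. So
\[
\sqrt n\,\hat\theta_0=n^{-1/2}\sum_i(Y_i+\varsigma\zeta_iY_i)+o_P(1),
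\]
and their variance estimate for this quantity tends to $1+\varsigma^2=2$. By the central limit theorem and the continuous mapping theorem, the studentized statistic converges in law to
\[
\tfrac12\sgn(Z_1)(|Z_1|+|Z_2|)+Z_3/\sqrt2,
\]
where $Z_1,Z_2,Z_3$ are independent standard normal variables.

Compare this with the standard normal variable $\frac12(Z_1+Z_2)+Z_3/\sqrt2$. We have $|Z_1|+|Z_2|\ge|Z_1+Z_2|$, strictly with probability $1/2$. For $z>0$, the probability $\PP(|t+Z_3/\sqrt2|\le z)$ is strictly decreasing in $|t|$. The limiting coverage is therefore strictly below nominal. \qed

\subsection{Proof of Proposition~\ref{prop:avg}}

We argue through a limit experiment, in the spirit of \cite{hirano}. Let $Y_i(t)\in\{-1,1\}$ have mean $\vartheta^\top t$ for $t\in[-1,1]^2$. Put
\[
X_1^n=m^{-1/2}\sum_{i\le m}\zeta_iY_i,\qquad X_2^n=m^{-1/2}\sum_{i>m}\zeta_iY_i,\qquad\varsigma=\sgn(X_1^n).
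\]
The agent plays $T_i=\zeta_i(1,0)$ for $i\le m$ and $T_i=\zeta_i(\varsigma,1)$ for $i>m$.

Weight the instrument $T_i$ by $I$ in the first half and by $\diag(0,1)$ in the second. The weighted conditional variances are deterministic and average to $I/2$. The averaged weighted Jacobian is $\frac12\left(\begin{smallmatrix}1&0\\\varsigma&1\end{smallmatrix}\right)$, whose singular values are positive constants. So Property 2 of SZ holds with $\alpha_1=0$.

Suppose the estimator exists. Pass to a subsequence along which $\sqrt m\,t_n\to\sigma<\infty$ and, under $\vartheta=0$, the triple $(\sqrt m\,\hat\vartheta_2,X_1^n,X_2^n)$ converges in law to some $(\hat h,X_1,X_2)$. The log likelihood ratio of $\vartheta=h/\sqrt m$ against $0$ is
\[
h_1X_1^n-h_1^2/2+(h_2+\varsigma h_1)X_2^n-(h_2+\varsigma h_1)^2/2+o_P(1).
\]
The exponential of its limit has mean one, so Le Cam's third lemma \cite[Theorem 6.6]{vdv} applies. In the limit law under $h$,
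\[
X_1\sim\N(h_1,1),\qquad X_2\mid X_1\sim\N(h_2+\sgn(X_1)h_1,1),
\]
and the law of $\hat h$ given $(X_1,X_2)$ does not depend on $h$. By the assumed uniform convergence, $\hat h\sim\N(h_2,\sigma^2)$.

Let $\varphi$ be the standard normal density, and let $G(x,\mu)=\E_{(0,\mu)}[\hat h-\mu\mid X_1=x]$. Jensen's inequality gives $\|G(\cdot,\mu)\|_{L^2(\varphi)}\le\sigma$ for all $\mu$. The identity $\E_h\hat h=h_2$ reads
\[
\int G(x,h_2+\sgn(x)h_1)\,\varphi(x-h_1)\,dx=-h_1\,\E_h\sgn(X_1).
\]
Average this over $h_2\in[-A,A]$. The functions $(2A)^{-1}\int_{-A}^AG(\cdot,\mu)\,d\mu$ have a weak limit $k$ in $L^2(\varphi)$ along some sequence $A\to\infty$. Shifting the window by $\pm h_1$ changes them by at most $\sigma|h_1|/A$ in norm. Since $\varphi(\cdot-h_1)/\varphi\in L^2(\varphi)$, we obtain
\[
\int k(x)\varphi(x-h_1)\,dx=-h_1\,\E_h\sgn(X_1)\qquad\text{for all }h_1.
\]
Adding the identity $\E_h|X_1|=h_1\E_h\sgn(X_1)+2\varphi(h_1)$ and multiplying by $e^{h_1^2/2}$ gives
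\[
\int(k(x)+|x|)\,\varphi(x)\,e^{h_1x}\,dx=2\varphi(0)\qquad\text{for all }h_1.
\]
The left side is entire in $h_1$. Hence an integrable function has a nonzero constant Fourier transform, which contradicts the Riemann--Lebesgue lemma. \qed

\section{Proof of Corollary~\ref{cor:bilinear}}

Put $\varepsilon_i=i^{-\alpha}$. Since $\Var^+_{i,j}(\Phi_{i,j})=\Sigma_{i,j}\otimes X_{i,j}X_{i,j}^\top$, condition \eqref{eq:overlap} implies Assumption~\ref{a:exp} for large enough $K$. Also $\Lambda(x)\asymp x^{1-\alpha}$ for $1\le x\le n$. Part (a) follows from \eqref{eq:N} and Theorem~\ref{thm:main}.

For (b), fix $1\le j<L$ and drop the indices $i,j$. Then $\Psi$ is bounded, and
\[
\E^+[\Psi\Phi^\top]=\varepsilon_i\,I\otimes XX^\top,\qquad
\E^+[\Psi\Psi^\top]=\varepsilon_i^2\,\Sigma^{-1}\otimes XX^\top\preceq c_0^{-1}\varepsilon_i\,I\otimes XX^\top.
\]
This gives Property~\ref{p:align}, with $g_{i,j}(u)\ge c_0\varepsilon_i$.

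Let $f(t)$ be one coordinate of $\E[\Phi_{i,k}\mid\F^+_{i,j},T_{i,j}=t]$, where $k>j$. Then
\[
\E^+[\Psi f(T)]=\varepsilon_i\,\kappa\otimes X,\qquad\kappa=\Sigma^{-1}\Cov^+(T,f(T)).
\]
So Property~\ref{p:spill} follows once the regression slope $\kappa$ is bounded uniformly over the law of $T$.

In the scalar case, let $T'$ be a conditionally independent copy of $T$. The identity
\[
2\Cov^+(T,f(T))=\E^+[(T-T')(f(T)-f(T'))]
\]
bounds $|\kappa|$ by the Lipschitz constant.

For finite $\mathcal T\subset\R^q$ we use a classical fact about weighted least squares (see \cite{bental}). Let $A$ have rows $(1,t^\top)$ for $t\in\mathcal T$, and let $\pi_t$ be the treatment probabilities. By Cramer's rule and the Cauchy--Binet formula, the vector of intercept and slope equals
\[
\sum_J\lambda_JA_J^{-1}f_J,\qquad\lambda_J\propto(\det A_J)^2\prod_{t\in J}\pi_t,\qquad\sum_J\lambda_J=1.
\]
Here $J$ ranges over sets of $q+1$ rows with $A_J$ invertible. There are finitely many such sets and $|f|\le K$. Hence $\|\kappa\|$ is bounded in terms of $K$ and $\mathcal T$. \qed

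\section{Auxiliary Lemmas}\label{app:aux}

In this appendix $i$ runs over $1,\dots,m$, and $(\F_i)$ is any filtration. The variables $x_i,\xi_i,q_i$ are $\F_{i+1}$-measurable, and constants are absolute.

\begin{lemma}\label{lem:conc}
Let $g_i\ge0$ be $\F_i$-measurable, and suppose $|x_i|\le B$ and $\E_ix_i^2\le Bg_i$. Then for $z>0$,
\[
\PP\Big(\sum_i(x_i-\E_ix_i)\ge\tfrac14\sum_ig_i+z\Big)\le e^{-z/(4B)}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=1/(4B)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E_ie^{\lambda x_i}\le\exp(\lambda\E_ix_i+\lambda g_i/4)$. So $\exp(\lambda\sum_i(x_i-\E_ix_i-g_i/4))$ has mean at most one. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\xi_i\in\R^p$ satisfy $\E_i\xi_i=0$, $\|\xi_i\|\le\epsilon$ and $\sum_i\|\xi_i\|^2\le1/2$. Let $Z\sim\N(0,I_p)$ be independent of them. Then
\[
\sum_i\xi_i+\Big(I-\sum_i\xi_i\xi_i^\top\Big)^{1/2}Z
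\]
is within $C\epsilon$ of $Z$ in total variation.
\end{lemma}

\begin{proof}
For a Borel set $A$, let $f(x,\Sigma)=\PP(x+\Sigma^{1/2}Z\in A)$. Write $\partial_y$ for the derivative in $x$ along $y$. For $\Sigma\succeq I/2$, differentiating the Gaussian density gives $|\partial_y^kf|\le C\|y\|^k$ for $k\le4$.

Suppose $\|y\|\le1$ and $\Sigma-yy^\top\succeq I/2$, and put $F(t)=f(x+ty,\Sigma-t^2yy^\top)$. The heat equation gives
\[
F'=(\partial_y-t\partial_y^2)f,\qquad F''=(-2t\partial_y^3+t^2\partial_y^4)f.
\]
Hence $|F(1)-F(0)-\partial_yf(x,\Sigma)|\le C\|y\|^3$.

Apply this with $x=\sum_{l<i}\xi_l$, $\Sigma=I-\sum_{l<i}\xi_l\xi_l^\top$ and $y=\xi_i$. The linear terms have mean zero, and the remainders sum to at most $C\epsilon$.
\end{proof}

\begin{lemma}\label{lem:stop}
Let $0<\epsilon\le1/2$ and $\delta\ge0$. Suppose that real variables $\xi_i,q_i$ satisfy
\[
\E_i\xi_i=0,\qquad|\xi_i|\le\epsilon,\qquad0\le q_i\le\epsilon^2,\qquad\E_i|q_i-\xi_i^2|\le\delta\,\E_iq_i.
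\]
Put $S_i=\sum_{l\le i}\xi_l$ and $V_i=\sum_{l\le i}q_l$. Suppose that $\xi_i=q_i=0$ whenever $V_{i-1}\ge1$. Then, for $Z\sim\N(0,1)$,
\[
\sup_x|\PP(S_m\le x)-\PP(Z\le x)|\le C(\epsilon+\delta)\log(1/\epsilon)+\PP(V_m<1).
\]
\end{lemma}

\begin{proof}
Let $A\ge2$ be an absolute constant chosen below. Until then, no constant depends on $A$. We may assume $\delta\le1$ and $A\epsilon\le1$, since otherwise the bound is trivial. Take $Z$ independent of the filtration. Since $V_m\le1+\epsilon^2$, we can define
\[
\sigma_i=1+(1+A^2)\epsilon^2-V_i\in[A^2\epsilon^2,3],\qquad f_x(y,\sigma)=\PP(y+\sqrt\sigma Z\le x),\qquad\psi(z)=\frac1{1+z^2}.
\]
Let
\[
\Delta=\sup_{x,\tau}|\E f_x(S_\tau,\sigma_\tau)-f_x(0,\sigma_0)|,
\]
where $\tau\le m$ ranges over stopping times of $(\F_{i+1})_{i\ge0}$.

\emph{Anti-concentration.} For every such $\tau$ and all numbers $x$ and $\sigma>0$,
\begin{equation}\label{eq:anti}
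\E\Big[\psi\Big(\frac{x-S_\tau}{\sqrt\sigma}\Big)\one\{\sigma_\tau\le\sigma\}\Big]\le C(\sqrt\sigma+\Delta).
\end{equation}
Indeed, let $J$ be an interval of length $\sqrt\sigma$. If $S_\tau\in J$, $\sigma_\tau\le\sigma$ and $|Z|\le1$, then $S_\tau+\sqrt{\sigma_\tau}Z$ lies in a fixed interval of length $3\sqrt\sigma$. The latter event has probability at most $3\sqrt\sigma+2\Delta$. So $\PP(S_\tau\in J,\sigma_\tau\le\sigma)\le C(\sqrt\sigma+\Delta)$. Summing over a partition of the line, with the summable weights given by $\psi$, proves \eqref{eq:anti}.

\emph{One step.} We have $\partial_\sigma f_x=\frac12\partial_y^2f_x$, and $|\partial_y^kf_x|\le C\sigma^{-k/2}\psi((x-y)/\sqrt\sigma)$ for $k=2,3,4$. Because $\sigma_i\ge4\epsilon^2$, these bounds vary by at most a constant factor over the rectangle with corners $(S_{i-1},\sigma_{i-1})$ and $(S_i,\sigma_i)$. Put $b_i=\sigma_i^{-3/2}\psi((x-S_i)/\sqrt{\sigma_i})$. Taylor expansion at $(S_{i-1},\sigma_{i-1})$ gives
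\[
f_x(S_i,\sigma_i)-f_x(S_{i-1},\sigma_{i-1})=\xi_i\,\partial_yf_x+\tfrac12(\xi_i^2-q_i)\,\partial_y^2f_x+O\big(\epsilon(\xi_i^2+q_i)b_{i-1}\big).
\]
The conditional mean of the right side is at most $C(\delta/\sigma_{i-1}+\epsilon b_{i-1})\E_iq_i$ in absolute value. Sum up to $\tau$, and use the comparability of consecutive values again. This gives
\begin{equation}\label{eq:delta}
\Delta\le C\sup_x\E\sum_{i=1}^mq_i\big(\delta/\sigma_i+\epsilon b_i\big).
\end{equation}

\emph{Change of time.} For $0\le t<1+\epsilon^2$, let $\tau(t)=\min\{i:V_i>t\}\wedge m$. For any sequence $(a_i)$ we have $\sum_iq_ia_i=\int_0^{V_m}a_{\tau(t)}\,dt$. On $\{t<V_m\}$, the value $\sigma_{\tau(t)}$ lies in $[\sigma/2,\sigma]$, where $\sigma=\sigma_0-t$. So \eqref{eq:anti} and \eqref{eq:delta} give
\[
\Delta\le C\int_{A^2\epsilon^2}^3\Big(\frac{\delta+\epsilon}\sigma+\frac{\epsilon\Delta}{\sigma^{3/2}}\Big)d\sigma\le C(\delta+\epsilon)\log(1/\epsilon)+\frac{C\Delta}A.
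\]
Choose $A$ so that the last term is at most $\Delta/2$. Then $\Delta\le C(\delta+\epsilon)\log(1/\epsilon)$.

\emph{Removing the smoothing.} On $\{V_m\ge1\}$ we have $\sigma_m\le\sigma:=(1+A^2)\epsilon^2$. Since $\PP(Z>z)\le\psi(z)$ for $z\ge0$, on this event
\[
|\one\{S_m\le x\}-f_x(S_m,\sigma_m)|\le\psi\big((x-S_m)/\sqrt\sigma\big).
\]
By \eqref{eq:anti}, it follows that $|\PP(S_m\le x)-\E f_x(S_m,\sigma_m)|\le C(\epsilon+\Delta)+\PP(V_m<1)$. Finally, $|\E f_x(S_m,\sigma_m)-f_x(0,\sigma_0)|\le\Delta$ and $|f_x(0,\sigma_0)-\PP(Z\le x)|\le C\epsilon^2$.
\end{proof}

\end{document}
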